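\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{mydef}[thm]{Definition}
\newtheorem{mylem}[thm]{Lemma}
\newtheorem{mycor}[thm]{Corollary}
\newtheorem{myprop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{myrem}{Remark}
\newcommand{\W}{\mathbf{W}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\s}{\mathbf{s}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\dd}{\mathbf{d}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\pp}{\mathbf{p}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\St}{\mathcal{S}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Lh}{\widehat{\mathcal{L}}}
\newcommand{\Wc}{\mathcal{W}}
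\newcommand{\Oc}{\mathcal{O}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Proj}{\mathrm{Proj}}

\title{Generalization Against Gradient Attacks: A Log-Determinant Bound\\ That Is Optimal in the Number of Attack Steps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The robustness of a neural network is usually measured by running $T$ steps of a projected gradient attack. For the resulting loss, the PAC-Bayesian bounds of Farnia et al.\ and Jin et al.\ grow exponentially in $T$ unless the step is very small, and they assume that input gradients are large over the whole data distribution. In this paper, we show that a prior with a random covariance replaces the Frobenius norms in these bounds by log-determinants. The new complexity term is at most linear in $T$. It is logarithmic in the spectral norms, the inverse margin and the inverse gradient threshold, and gradients are checked on the training set only. We also prove a bound that is independent of the width, and a lower bound. For smooth networks of depth $n$ and width $h$, with norms, margin, smoothness and gradient threshold held constant and $T\gtrsim\ln n$, these results determine the sample complexity of uniform generalization: it is $\min\{e^{\Theta(T)},\Theta(nh^2T)\}$. Our construction also disproves the $T$-independent bound that was stated earlier for small steps.
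\end{abstract}

\section{Introduction}
Small changes to an input can alter the prediction of an accurate neural network \cite{goodfellow}. The standard defense is to train on perturbed inputs \cite{madry}. Since the worst perturbation is hard to compute, both training and evaluation use a gradient attack in its place, typically the projected gradient method (PGM) with some number $T$ of steps.

This raises a statistical question: when does the error under PGM on the training set predict the error under PGM on new data? Farnia et al.\ \cite{farnia} gave a PAC-Bayesian answer, and Jin et al.\ \cite{jin22} extended it to correlated Gaussian weights. Both bounds multiply the Frobenius norms of the weights by a factor that is exponential in $T$. Later work \cite{xiao23,xiao24,jin26} avoids this factor by passing to the worst-case loss. Those results need the worst-case training error as input, and so they leave the question for PGM unanswered.

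This paper determines what the attack steps cost. In Sec.~\ref{sec:bound} we put second-order statistics of the weights into the prior, by making its covariance random. If $A$ is the sensitivity of the attacked margin to the weights, the charge for layer $l$ changes as follows:
\[
hA^2\frac{\|\W_l\|_F^2}{\|\W_l\|_2^2}\qquad\longrightarrow\qquad h\ln\det\Big(\I+A^2\frac{\W_l^\top\W_l}{\|\W_l\|_2^2}\Big).
\]
The right side never exceeds the left side, and it grows only like $\ln A$. This turns the exponential dependence on $T$ into a linear one (Thm.~\ref{thm:main}). For very wide networks we give a second bound, in which neither the width nor the input dimension appears (Thm.~\ref{thm:width}).

In Sec.~\ref{sec:lower} we prove a matching lower bound (Thm.~\ref{thm:lower}). We build networks with bounded norms, seven inputs and a constant margin, on which PGM is chaotic and reads $\Omega(T)$ bits from each of $\Omega(nh^2)$ weights. Thus the first bound is optimal up to a constant factor, jointly in depth, width, number of steps and sample size, once $T\gtrsim\ln(nh)$ (apart from an additive $\ln m$ term). For smaller $T$, exponential growth does occur.

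We remark that our upper bounds concern the same attacks, losses and activations as \cite{farnia,jin22}. Our lower bound applies to bounds that, like theirs, hold for all weights at once. It does not assert that a particular training algorithm finds the hard networks.

\section{Preliminaries}
\textbf{Basic Notation.} The training set $\St$ consists of $m$ independent samples from $\D$, all of Euclidean norm at most $B$. Labels are suppressed. We study networks
$f_\W(\s)=\W_n\sigma(\W_{n-1}\cdots\sigma(\W_1\s)\cdots)$
whose matrices are nonzero and have at most $h$ rows and columns. As in \cite{farnia}, on which \cite{jin22} builds, $\sigma(0)=0$, both $\sigma$ and $\sigma'$ are $1$-Lipschitz, and the loss $\ell$ and its gradient are $1$-Lipschitz in the logits. Examples are ELU or tanh, with cross-entropy divided by $\sqrt2$. For an attack radius $\epsilon$ we put
\[
b=B+\epsilon,\qquad \pi_l=\prod_{j\le l}\|\W_j\|_2,\qquad \bar\pi=\sum_{l=1}^n\pi_l,\qquad \bar L=\pi_n\bar\pi .
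\]
Positive constants $c,C$ may change from line to line.

\textbf{Gradient Attacks.} Let $\Ball$ be the Euclidean ball of radius $\epsilon$ about $0$, and let $\Proj$ be the projection onto it. The gradient field of a sample is $\g(\dd)=\nabla_\dd\,\ell(f_\W(\s+\dd))$, $\dd\in\Ball$. PGM with step size $Z$ computes
\begin{equation}\label{eq:pgm}
\dd_0=0,\qquad \dd_{t+1}=\Proj\Big(\dd_t+Z\frac{\g(\dd_t)}{\|\g(\dd_t)\|}\Big),\qquad \s'=\s+\dd_T,
\end{equation}
where $0/0=0$. The fast gradient method (FGM) is the case $T=1$, $Z=\epsilon$.

\textbf{Margin Loss.} The attacked margin of $\s$ is $f_\W(\s')[y]-\max_{j\ne y}f_\W(\s')[j]$, where $\s'$ is generated against $f_\W$ itself. It is a $\sqrt2$-Lipschitz function of the logits. We write $\Lc_{\D'}(f_\W)$ for the probability under $\D$ that it is at most $0$, and $\Lc_{\gamma,\St'}(f_\W)$ for the fraction of $\St$ on which it is at most $\gamma$.

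\section{Adversarial Generalization Bound}\label{sec:bound}
The earlier bounds assume that $\|\g\|\ge\kappa$ on all of $\Ball$, for every $\s$ in the support of $\D$. Define
\begin{equation}\label{eq:old}
A_0=\frac{nb\pi_n}{\gamma}\Big(1+\frac{Z\bar L}{\kappa}\sum_{t=0}^{T-1}\Big(\frac{2Z\bar L}{\kappa}\Big)^t\Big),
\qquad
\mathcal C_0=hA_0^2\sum_{l=1}^n\frac{\|\W_l\|_F^2}{\|\W_l\|_2^2}.
\end{equation}
Up to confidence and discretization terms, \cite[Thms.~2 and 3]{farnia} state that
\begin{equation}\label{eq:farnia}
\Lc_{\D'}(f_\W)\le\Lc_{\gamma,\St'}(f_\W)+\Oc\big(\sqrt{\mathcal C_0\ln(nh)/m}\big).
\end{equation}

The main result of \cite[Lem.~3.2 and Cor.~3.5]{jin22} allows a correlation matrix $\mathbf R_l$ in each layer. It replaces the factor $n^2h\ln(nh)$ by at least $\big(\sum_l(c_1\|\mathbf R'_l\|_2^{1/2}+c_2\|\mathbf R''_l\|_2^{1/2})\big)^2$, and it adds at least $-\gamma^{-2}\sum_l\ln\det\mathbf R_l$. Here $\mathbf R'_l$ and $\mathbf R''_l$ are positive semidefinite $h\times h$ matrices of trace $h^2$, so their norms are at least $h$. Also $\det\mathbf R_l\le1$. The complexity term of \cite{jin22} is therefore $\Omega(\mathcal C_0)$ for every choice of correlations, and we compare with $\mathcal C_0$.

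\subsection{Log-Determinants in the Adversarial Bound}
We first name the training samples on which the attack can be controlled.

\begin{mydef}\label{def}
A sample is \emph{$\eta$-stable} for $\W$ if its attacked margin is positive for every network $f_{\W+\U}$ with $\|\U_l\|_2\le\eta\|\W_l\|_2$ for all $l$. It is \emph{$(\gamma,\kappa,L)$-regular} for $\W$ if its attacked margin exceeds $\gamma$, $\|\g(\dd_t)\|\ge\kappa$ for $t<T$, and $\g$ is $L$-Lipschitz on $\Ball$. We write $\Lh_{\gamma,\kappa,L}(f_\W)$ for the fraction of $\St$ that is not regular.
\end{mydef}

Lem.~\ref{lem:pert} shows that the Lipschitz condition always holds with $L=\bar L$. So under the assumption of \cite{farnia,jin22} we have $\Lh_{\gamma,\kappa,\bar L}=\Lc_{\gamma,\St'}$. Let
\begin{equation}\label{eq:gamma}
\mathcal C(\W,A)=h\sum_{l=1}^n\ln\det\Big(\I+A^2\frac{\W_l^\top\W_l}{\|\W_l\|_2^2}\Big),\qquad
\Gamma(\W,A)=\frac{\mathcal C(\W,A)+\sum_l\ln\big(2+\big|\ln\|\W_l\|_2\big|\big)+\ln\frac m\delta}{m}.
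\end{equation}
The doubly logarithmic sum pays for discretizing the spectral norms. A term of this kind also appears in \cite{farnia}.

\begin{mylem}\label{lem:pb}
Fix any attack and any activation. With probability at least $1-\delta$, the following holds for all $\W$ and all $A\ge1$. If $\hat p$ is the fraction of $\St$ that is not $(1/A)$-stable and $\Gamma=\Gamma(\W,A)$, then
$\Lc_{\D'}(f_\W)\le\hat p+C(\sqrt{\hat p\,\Gamma}+\Gamma)$, where $C$ is universal.
\end{mylem}
The proof is in Appendix~\ref{app:pb}. The next two lemmas are used to show that regular samples are stable.

\begin{mylem}\label{lem:pert}
The field $\g$ is $\bar L$-Lipschitz. If $\|\U_l\|_2\le\eta\|\W_l\|_2$ for all $l$, $\eta\le1/n$ and $\|\x\|\le b$, then
$\|f_{\W+\U}(\x)-f_\W(\x)\|\le2n\eta b\pi_n$.
The input Jacobians of the two networks at $\x$ differ by at most $2n\eta\pi_n(1+b\bar\pi)$, and so do the input gradients of their losses.
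\end{mylem}
\begin{proof}
We follow \cite{neyshabur,farnia}. The pre-activation $\mathbf h_l$ has norm at most $b\pi_l$. Its change has norm $e_l\le(1+\eta)\|\W_l\|_2e_{l-1}+\eta b\pi_l$, with $e_0=0$. Hence $e_l\le((1+\eta)^l-1)b\pi_l\le2n\eta b\pi_l$.

The gradient is $\W_1^\top\mathbf D_1\cdots\mathbf D_{n-1}\W_n^\top\nabla\ell(\mathbf h_n)$, where $\mathbf D_l=\mathrm{diag}\,\sigma'(\mathbf h_l)$. Changing only the weight factors in this product moves it by at most $((1+\eta)^n-1)\pi_n\le 2n\eta\pi_n$. Changing the factor that depends on $\mathbf h_l$ moves it by at most $\pi_ne_l$. Summing gives the bound for gradients, and omitting $\nabla\ell$ gives it for Jacobians. Since $\mathbf h_l$ is $\pi_l$-Lipschitz in $\x$, the same expansion gives the constant $\bar L$.
\end{proof}

\begin{mylem}\label{lem:traj}
Let $\dd_t$ and $\tilde\dd_t$ follow \eqref{eq:pgm} for two fields $\g$ and $\tilde\g$ with $\sup_\Ball\|\g-\tilde\g\|\le\omega$. Suppose that $\g$ is $L$-Lipschitz and $\|\g(\dd_t)\|\ge\kappa$ for $t<T$. Then
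\[
\|\tilde\dd_T-\dd_T\|\le6\omega E_T,\qquad\text{where}\quad E_T=\frac Z\kappa\sum_{t=0}^{T-1}\rho^t,\quad\rho=1+\frac{ZL}\kappa .
\]
\end{mylem}
\begin{proof}
Let $\theta_t\le2$ be the distance between the two normalized gradients at step $t$. Projection is nonexpansive, so this step increases the distance between the iterates by at most $Z\theta_t$. Put $e_t=(L\|\tilde\dd_t-\dd_t\|+\omega)/\kappa$. Then $e_{t+1}\le e_t+(\rho-1)\theta_t$, and the two gradients differ by at most $\kappa e_t$.

Nonzero Euclidean vectors satisfy $\big\|\frac{\x}{\|\x\|}-\frac{\vv}{\|\vv\|}\big\|\le\frac{2\|\x-\vv\|}{\|\x\|+\|\vv\|}$ \cite{dunkl}. So if $e_t<1$, then $\theta_t\le2e_t/(2-e_t)\le e_t(1+e_t)$, and hence $e_{t+1}\le\rho e_t\exp((\rho-1)e_t)$. By induction, whenever $\rho^te_0\le1/3$,
\[
e_t\le\rho^te_0\exp\Big(2(\rho-1)e_0\sum_{j<t}\rho^j\Big)\le e^{2/3}\rho^te_0\le2\rho^te_0 .
\]
For these $t$ we get $\theta_t\le4\rho^te_0$. For all other $t$ we have $\theta_t\le2\le6\rho^te_0$. Now sum over $t$ and use $e_0=\omega/\kappa$.
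\end{proof}

Together, the three lemmas give our main bound.

\begin{thm}\label{thm:main}
Fix $\epsilon$, $Z$ and $T$. With probability at least $1-\delta$, for all $\W$ and all $\gamma,\kappa,L>0$,
\[
\Lc_{\D'}(f_\W)\le\Lh_{\gamma,\kappa,L}(f_\W)+C\Big(\sqrt{\Lh_{\gamma,\kappa,L}(f_\W)\,\Gamma}+\Gamma\Big),
\]
where $C$ is universal, $\Gamma=\Gamma(\W,A)$, and
\[
A=\frac{17n\pi_n}{\gamma}\Big(b+\pi_n(1+b\bar\pi)E_T\Big).
\]
In particular, $\Lc_{\D'}(f_\W)\le\Lh_{\gamma,\kappa,L}(f_\W)+\Oc(\sqrt\Gamma)$.
\end{thm}
\begin{proof}
If no training sample is regular, the bound is trivial. Otherwise $\gamma\le\sqrt2b\pi_n$, so $A\ge n$. Take a regular sample and a perturbation of relative size $\eta=1/A$. Since $f_\W$ is $\pi_n$-Lipschitz, Lems.~\ref{lem:pert} and \ref{lem:traj} show that the logits after the attack change by at most
\[
2n\eta b\pi_n+12n\eta\pi_n^2(1+b\bar\pi)E_T\le12\gamma/17<\gamma/\sqrt2 .
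\]
The sample is therefore $\eta$-stable, and Lem.~\ref{lem:pb} applies.
\end{proof}

\begin{myrem}[Comparison]\label{rem:compare}
Applying $\ln(1+x)\le x$ and monotonicity to the singular values gives
\begin{equation}\label{eq:min}
\mathcal C(\W,A)\le\min\Big\{hA^2\sum_l\frac{\|\W_l\|_F^2}{\|\W_l\|_2^2},\ \ h\ln(1+A^2)\sum_l\mathrm{rank}\,\W_l\Big\}.
\end{equation}
Take $L=\bar L$ and assume $b\bar\pi\ge1$. (The form \eqref{eq:old} rests on the same simplification: the proof in \cite[App.~B]{jin22} drops a term $1/B$ beside $\bar\pi$.) For FGM, and for PGM with $Z\bar L\ge\kappa$, we then have $A\le34A_0$. So $\mathcal C(\W,A)=\Oc(\mathcal C_0)$ for every such network. Moreover, the second entry of \eqref{eq:min} grows like $T\ln\rho$, whereas $\mathcal C_0$ grows like $(2Z\bar L/\kappa)^{2T}$. For PGM with $Z\bar L<\kappa$ we do not claim that $\mathcal C=\Oc(\mathcal C_0)$. The earlier bound is in fact false in that range as a whole (Prop.~\ref{prop:small}).
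\end{myrem}

\begin{myrem}[No assumption on the gradients]
The threshold $\kappa$ may be chosen after training. For example, it may be the smallest nonzero gradient norm met while attacking the training set. Nothing is assumed about gradients at unseen points.
\end{myrem}

\begin{myrem}[Worst-case loss]\label{rem:worst}
Suppose that the attack minimizes the margin over $\Ball$. The bound on the logits in Lem.~\ref{lem:pert} is uniform in $\x$ and holds for ReLU as well. It shows that a sample with attacked margin above $\gamma$ is $(1/A)$-stable for $A=3nb\pi_n/\gamma$. Lem.~\ref{lem:pb} thus gives the same log-determinant improvement of the bounds in \cite{xiao23,jin26}.
\end{myrem}

\subsection{Removing the Width}
For $K\ge2$, let $\Wc_K$ be the set of depth-$n$ networks, of any widths, such that
\[
\|\W_l\|_F^2\le K\|\W_l\|_2^2\quad\text{for all }l,\qquad\prod_{l=i}^j\|\W_l\|_2\le K\quad\text{for all }i\le j .
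\]

\begin{thm}\label{thm:width}
Fix $\gamma,\kappa,L$, and suppose that $b$, $Z$, $1/\gamma$, $1/\kappa$ and the number of classes are at most $K$. There is a universal constant $C$ such that, with probability at least $1-\delta$, all $\W\in\Wc_K$ satisfy
\[
\Lc_{\D'}(f_\W)\le\Lh_{\gamma,\kappa,L}(f_\W)+\sqrt{\frac{(nKT\rho^T)^C+\ln\frac1\delta}{m}} .
\]
\end{thm}
The proof is in Appendix~\ref{app:width}. We have not tried to optimize $C$.

\section{Construction and Tightness}\label{sec:lower}
To show that Thm.~\ref{thm:main} is tight, we need networks that hold much information in very small weights, and an attack trajectory that magnifies this information. In this section $\epsilon=1$ and $Z\in(0,1]$. The activation is ELU, that is, $\sigma(x)=x$ for $x\ge0$ and $\sigma(x)=e^x-1$ for $x<0$. The loss is cross-entropy divided by $\sqrt2$.

The logits are $(0,F(\x))$, and all samples belong to the first class. So PGM follows $\nabla F/\|\nabla F\|$, and the attacked margin is $-F(\s')$.

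\subsection{Storing Numbers in Small Weights}
Write $\x=(x_1,x_2,x_3,x_4,\alpha)$, and call $\alpha\in\RR^3$ the address. Let $\tau=(x_1-x_2)/\sqrt2$ and $z=(x_3-x_4)/\sqrt2$. For a constant $\lambda\ge600$, our networks compute
\begin{equation}\label{eq:F}
F(\x)=\tau+G\big(z+u(\alpha)\big),\qquad G(y)=\frac{2q(2\lambda y)-4.1\,q(\lambda y)}{\lambda},\qquad q(x)=\sigma(x)+\sigma(-x).
\end{equation}
The function $G$ is even, $G(0)=0$, and
\begin{equation}\label{eq:G}
G'(y)=(1-e^{-\lambda y})(4e^{-\lambda y}-0.1)\qquad(y\ge0).
\end{equation}
It follows that $|G'|\le1$, that $G''$ is Lipschitz, and that $|G''|\le G''(0)=3.9\lambda=:a$. The function $u$ serves as a lookup table.

\begin{mylem}\label{lem:store}
Let $n\ge5$, $h\ge18$, $k=\lfloor(h-7)/11\rfloor$ and $\eta=(nh)^{-3}$. Let $\mathcal I$ be an index set of size $(n-4)k^2$. There are addresses $\alpha_\iota(\xi)\in[2,3]^3$, for $\iota\in\mathcal I$ and $\xi\in[0,1]$, with the following property. For any numbers $w_\iota\in[0,\eta^7/16]$, some network of depth $n$ and width at most $h$ computes \eqref{eq:F} on $[1,5]^4\times[1,4]^3$, with
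\[
u(\alpha_\iota(\xi))=\xi w_\iota,\qquad |u|\le\nu,\qquad\|\nabla u\|\le\nu,\qquad\text{where }\nu=16\eta^{-6}\max_\iota w_\iota .
\]
Moreover, $\nabla u$ is $1$-Lipschitz, and the network lies in $\Wc_K$ for some $K$ that depends only on $\lambda$.
\end{mylem}
The proof is in Appendix~\ref{app:store}. For an offset $|\tau_*|\le1.1$, our samples are
\[
\s(\alpha)=\big(3+\tau_*/\sqrt2,\ 3-\tau_*/\sqrt2,\ 3,\ 3,\ \alpha\big),\qquad\alpha\in[2,3]^3 .
\]
They have norm at most $8$, and their attack balls lie in the box of Lem.~\ref{lem:store}. On these balls $|F|\le4$ and $\partial F/\partial\tau=1$. Hence, for either label,
\begin{equation}\label{eq:regular}
\|\g\|\ge\frac1{\sqrt2(1+e^4)}\ge\frac1{100},\qquad\text{and $\g$ is $L$-Lipschitz with $L$ depending only on $\lambda$.}
\end{equation}

\subsection{Reading the Numbers with the Attack}
If $u$ were a constant, PGM would move in the $(\tau,z)$ plane according to the map
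\[
\Psi_u(\tau,z)=\Proj\big((\tau,z)+Z\vv(z+u)\big),\qquad\vv(y)=\frac{(1,G'(y))}{\sqrt{1+G'(y)^2}} .
\]
For $|z|\le1/\sqrt2$, let $\ee(z)=(\sqrt{1-z^2},z)$. The unit vectors $\ee(z)$ and $\vv(z)$ are both within angle $\pi/4$ of the first axis. Hence so is $\ee(z)+Z\vv(z)$, and its norm $D(z)$ lies in $[1,2]$. Thus $\Psi_0$ maps this arc into itself:
\begin{equation}\label{eq:phi}
\Psi_0(\ee(z))=\ee(\varphi(z)),\qquad\varphi(z)=\frac{z+Zv_2(z)}{D(z)}=\mu z+\Oc(z^2),\qquad\mu=\frac{1+Za}{1+Z}>1 .
\end{equation}
When $u=0$, the output at the perturbation $\ee(z)$ is $H(z)=\tau_*+\sqrt{1-z^2}+G(z)$.

\begin{mylem}\label{lem:read}
Suppose that $z_1\in(0,1/\sqrt2]$ and $\varphi(z)\ge\mu^{0.9}z$ on $[0,z_1]$. For each $\gamma>0$ there is $C=C(Z,\lambda,\gamma)$ such that the following holds when $T\ge C\ln(nh)$. There are samples $\s_{\iota,i}$, for $\iota\in\mathcal I$ and integers $0\le i\le T/10$, such that for any targets $z_\iota\in[0,z_1]$ some network from Lem.~\ref{lem:store} satisfies
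\[
\big|F(\s'_{\iota,i})-H(\varphi^i(z_\iota))\big|<\gamma\qquad\text{for all }\iota,i .
\]
Here $\varphi^i$ is the $i$-th iterate of $\varphi$.
\end{mylem}
The proof is in Appendix~\ref{app:read}. For large $\lambda$, an orbit of $\varphi$ can visit two given intervals in any order. This gives the lower bound.

\begin{thm}\label{thm:lower}
For each $Z\in(0,1]$ there are constants $c,C,K,L,\gamma>0$ with the following property. For all $n\ge5$, $h\ge18$ and $T\ge C$, there are a distribution $\D$ on the ball of radius $8$ in $\RR^7$ and a finite family of ELU networks in $\Wc_K$, of depth $n$ and width at most $h$, such that:
\begin{itemize}
\item[(i)] on every attack ball, each gradient field is $L$-Lipschitz and has norm at least $1/100$;
\item[(ii)] for every $m$, with probability at least $0.9$, some network in the family has
\[
\Lc_{\D'}(f_\W)-\Lc_{\gamma,\St'}(f_\W)\ge c\min\bigg\{1,\sqrt{\frac{\min\{e^{cT},\,nh^2T\}}{m}}\bigg\}.
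\]
\end{itemize}
The gap is at least $1/2$, for every training set, when $m\le c\min\{e^{cT},nh^2T\}$.
\end{thm}
\begin{proof}
\emph{Two intervals.} Let $z_1=(\ln2)/\lambda$, $J_0=[0,z_1]$ and $J_1=[Z/20,Z/5]$. We take $\lambda$ large in terms of $Z$, so that $z_1<Z/20$. Equations \eqref{eq:G} and \eqref{eq:phi} give three facts.
\begin{itemize}
\item On $J_0$ we have $G'(z)\ge1.9(1-e^{-\lambda z})\ge\lambda z$. So $\varphi(z)\ge Z\lambda z/3\ge\mu^{0.9}z$ for large $\lambda$.
\item We have $\varphi(0)=0$ and $G'(z_1)=0.95$, so $\varphi(z_1)\ge Z/3$. Hence $\varphi(J_0)\supseteq J_0\cup J_1$.
\item As $\lambda\to\infty$, $v_2(Z/20)\to-0.1/\sqrt{1.01}$, so $\varphi(Z/20)<0$ for large $\lambda$. Since $v_2\ge-0.1$ on $[0,\infty)$, we also have $\varphi(Z/5)\ge Z/20$. Hence $\varphi(J_1)\supseteq J_0$.
\end{itemize}
Both $\varphi^2(J_0)$ and $\varphi^2(J_1)$ therefore contain $J_0\cup J_1$. Given bits $b_1,\dots,b_p$, start from a point of $J_{b_p}$ and take preimages under $\varphi^2$. This produces $z\in J_0$ with $\varphi^{2j}(z)\in J_{b_j}$ for $j=1,\dots,p$.

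\emph{Margins.} Put $\tau_*=-1+Z/400$ and $\gamma=Z/1000$. On $J_0$ we have $G\ge0$, so $H\ge Z/400-\lambda^{-2}\ge2\gamma$. Integrating \eqref{eq:G} gives $G(z)\le-0.1z+2.1/\lambda$ for $z\ge0$. So on $J_1$ we have $H\le-Z/400+2.1/\lambda\le-2\gamma$.

\emph{Shattering.} Let $C_1$ be the constant of Lem.~\ref{lem:read}, and suppose first that $T\ge C_1\ln(nh)$. Consider the samples $\s_{\iota,2j}$ with $1\le j\le T/20$. There are $N=(n-4)k^2\lfloor T/20\rfloor\ge cnh^2T$ of them. By Lem.~\ref{lem:read}, every sign pattern of their attacked margins is realized, with all absolute values above $\gamma$.

If $C\le T<C_1\ln(nh)$, choose $5\le n'\le n$ and $18\le h'\le h$ with $\frac12e^{T/C_1}\le n'h'\le e^{T/C_1}$. Use the construction for $(n',h')$, preceded by $n-n'$ identity layers. These layers change nothing, because all inputs are positive. In both cases $N\ge c\min\{e^{cT},nh^2T\}$, and (i) follows from \eqref{eq:regular}.

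\emph{The gap.} Let $\D$ be uniform on the $N$ samples, and let $N_j$ count the occurrences of sample $j$ in $\St$. Choose the network that errs exactly where $N_j<m/N$. Its gap is $X=\frac1{2m}\sum_j|N_j-m/N|$. If $m\le N/2$, then $X\ge1/2$.

If $m>N/2$, each $N_j$ has variance $V\ge m/(2N)\ge1/4$ and fourth central moment at most $V+3V^2\le7V^2$. H\"older's inequality gives $\E|N_j-m/N|\ge\sqrt{V/7}$, so $\E X\ge\sqrt{N/(56m)}$. Changing one sample changes $X$ by at most $1/m$. By McDiarmid's inequality, $X\ge\frac12\sqrt{N/(56m)}$ with probability at least $1-e^{-N/112}$. This exceeds $0.9$ when $C$ is large.
\end{proof}

We can now state the sample complexity. Fix $Z$, let $K$ be a large constant, and take two classes, $B=8$, $\gamma=\kappa=1/K$ and $L=K$. Consider the ELU networks in $\Wc_K$ of depth $n$ and width at most $h$. Let $m^*$ be the least sample size from which on, for every $\D$, with probability at least $1/2$ all of them satisfy $\Lc_{\D'}\le\Lh_{\gamma,\kappa,L}+1/4$.

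\begin{mycor}\label{cor}
There are $c,C>0$, depending only on $Z$ and $K$, such that for $n\ge5$, $h\ge18$ and $T\ge C\ln n$,
\[
c\min\{e^{cT},\,nh^2T\}\le m^*\le C\min\{e^{CT},\,nh^2T\}.
\]
\end{mycor}
\begin{proof}
The lower bound is Thm.~\ref{thm:lower}, and the bound $e^{CT}$ is Thm.~\ref{thm:width}. For the remaining bound we may assume that some sample is regular. Then $\gamma\le\sqrt2b\pi_n$, so $1/(2K^4)\le\|\W_l\|_2\le K$ for all $l$. Also $\ln A=\Oc(T+\ln n)$. By \eqref{eq:min}, the gap in Thm.~\ref{thm:main} is $\Oc\big(\sqrt{(nh^2T+\ln m)/m}\big)$.
\end{proof}

\begin{myrem}
On the same class, Remark~\ref{rem:worst} gives sample complexity $\Oc(n^3h)$ for the worst-case loss. So the loss under PGM can need far more data than the loss under the optimal attack. Taking $n=5$ and $h\approx e^{cT/2}$ in Thm.~\ref{thm:lower} also shows that the exponential factor in $\mathcal C_0$ cannot simply be replaced by a polynomial in $T$.
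\end{myrem}

\subsection{Small Step Sizes}
When $2Z\bar L/\kappa\le1/2$, the quantity $\mathcal C_0$ is bounded independently of $T$. But each step of \eqref{eq:pgm} carries the previous perturbation forward, which is why the base $\rho$ in Lem.~\ref{lem:traj} exceeds $1$. The resulting growth cannot be avoided.

\begin{myprop}\label{prop:small}
For PGM with $2Z\bar L/\kappa\le1/2$, the bound \eqref{eq:farnia} does not hold in general. The same is true of the PGM case of \cite[Cor.~3.5]{jin22} with $\mathbf R=\I$.
\end{myprop}
\begin{proof}
Take $n=5$, $\lambda=600$ and $\kappa=1/100$. The networks of Lem.~\ref{lem:store} have $\bar L\le5K^2$ for an absolute constant $K$, and their layer norms are bounded above and below. Fix $Z=\kappa/(20K^2)$.

Since $H(z)-H(0)=(a-1)z^2/2+\Oc(|z|^3)$, we can fix a small $z_1$ with $0<H(z_1)-H(0)\le0.2$. By \eqref{eq:phi}, we may also assume that it meets the hypothesis of Lem.~\ref{lem:read}. Put $\gamma=(H(z_1)-H(0))/4$ and $\tau_*=-1-2\gamma$, so that $H(0)=-2\gamma$ and $H(z_1)=2\gamma$.

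Apply Lem.~\ref{lem:read} with $i=0$ and targets in $\{0,z_1\}$. For $T=\lceil C\ln(5h)\rceil$, it shatters $k^2$ samples with margin $\gamma$. With $m=\lfloor k^2/2\rfloor$, some network therefore has gap at least $1/2$ on every training set. The stated bounds give $\Oc(\sqrt{h\ln h/m})$, which tends to $0$ as $h\to\infty$.
\end{proof}

\section{Related Work}
The closest work falls into three groups.

The first group bounds adversarial generalization through weight norms. Building on \cite{neyshabur}, the papers \cite{farnia,jin22} treat the loss under a given gradient attack, and \cite{gao} treats a one-step attack by covering numbers. The papers \cite{xiao23,xiao24,jin26} treat the worst-case loss, and \cite{yi} develops anisotropic Gaussian posteriors for norm-based bounds. We know of no earlier lower bound on the uniform generalization gap that grows with the number of attack steps.

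The second group supplies the tools for our upper bounds. Our prior is the spectral Student prior analyzed for matrix regression by Dalalyan \cite{dalalyan}, who bounds the divergence of a shift in terms of its rank. We use more degrees of freedom, to control the spectral norm of the noise, and we keep the whole spectrum of the shift. Bounds of the form ``number of weights times the logarithm of a Lipschitz constant'' are well known \cite{long}, also for unrolled algorithms \cite{schnoor}, and the second entry of \eqref{eq:min} is of this kind. For the natural loss, \cite{ledent,sakai} interpolate between norms and parameter counts through Schatten quasi-norms. Stability in Def.~\ref{def} is related to the all-layer margin \cite{wei} and to adversarial weight perturbation \cite{wu}. The proof of Thm.~\ref{thm:width} uses Maurey's sampling argument \cite{pisier} and spectral truncation, which were applied to network outputs in \cite{hsu,magen}. Here the Jacobians must be approximated as well.

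The third group proves VC lower bounds by extracting bits from weights, in deep networks \cite{bmm} and in recurrent ones \cite{koiran}. We borrow that idea. In those works the architecture performs the extraction. Here the network has bounded norms and bounded smoothness, and the extraction is done by the fixed iteration \eqref{eq:pgm}. The argument with two intervals is the standard horseshoe argument for interval maps.

\section{Conclusion}
A prior with a random covariance replaces the Frobenius norms in PAC-Bayesian adversarial bounds by log-determinants, and it reduces the cost of $T$ attack steps from exponential to linear. Together with a width-free bound and a lower bound, this gives the sample complexity $\min\{e^{\Theta(T)},\Theta(nh^2T)\}$ for smooth networks under Euclidean PGM. The exact exponent in the first regime remains open, as does the corresponding question for ReLU networks and for $\ell_\infty$ attacks.

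\begin{thebibliography}{99}\small
\bibitem{bmm} P. Bartlett, V. Maiorov, R. Meir. Almost linear VC-dimension bounds for piecewise polynomial networks. \emph{Neural Computation}, 1998.
\bibitem{dalalyan} A. Dalalyan. Exponential weights in multivariate regression and a low-rankness favoring prior. arXiv:1806.09405, 2018.
\bibitem{davidson} K. Davidson, S. Szarek. Local operator theory, random matrices and Banach spaces. \emph{Handbook of the Geometry of Banach Spaces I}, 2001.
\bibitem{dunkl} C. Dunkl, K. Williams. A simple norm inequality. \emph{American Mathematical Monthly}, 1964.
\bibitem{farnia} F. Farnia, J. Zhang, D. Tse. Generalizable adversarial training via spectral normalization. \emph{ICLR}, 2019.
\bibitem{gao} Q. Gao, X. Wang. Theoretical investigation of generalization bounds for adversarial learning of deep neural networks. \emph{Journal of Statistical Theory and Practice}, 2021.
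\bibitem{goodfellow} I. Goodfellow, J. Shlens, C. Szegedy. Explaining and harnessing adversarial examples. \emph{ICLR}, 2015.
\bibitem{hsu} D. Hsu, Z. Ji, M. Telgarsky, L. Wang. Generalization bounds via distillation. \emph{ICLR}, 2021.
\bibitem{jin22} G. Jin, X. Yi, W. Huang, S. Schewe, X. Huang. Enhancing adversarial training with second-order statistics of weights. \emph{CVPR}, 2022.
\bibitem{jin26} G. Jin, X. Yi, W. Huang, S. Schewe, X. Huang. S$^2$O: Enhancing adversarial training with second-order statistics of weights. arXiv:2603.01264, 2026.
\bibitem{koiran} P. Koiran, E. Sontag. Vapnik--Chervonenkis dimension of recurrent neural networks. \emph{Discrete Applied Mathematics}, 1998.
\bibitem{ledent} A. Ledent, R. Alves, Y. Lei. Generalization bounds for rank-sparse neural networks. \emph{NeurIPS}, 2025.
\bibitem{ledoux} M. Ledoux, M. Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.
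\bibitem{long} P. Long, H. Sedghi. Generalization bounds for deep convolutional neural networks. \emph{ICLR}, 2020.
\bibitem{madry} A. Madry, A. Makelov, L. Schmidt, D. Tsipras, A. Vladu. Towards deep learning models resistant to adversarial attacks. \emph{ICLR}, 2018.
\bibitem{magen} R. Magen, O. Shamir. Initialization-dependent sample complexity of linear predictors and neural networks. \emph{NeurIPS}, 2023.
\bibitem{maurer} A. Maurer. A vector-contraction inequality for Rademacher complexities. \emph{ALT}, 2016.
\bibitem{mcallester} D. McAllester. Simplified PAC-Bayesian margin bounds. \emph{COLT}, 2003.
\bibitem{neyshabur} B. Neyshabur, S. Bhojanapalli, N. Srebro. A PAC-Bayesian approach to spectrally-normalized margin bounds for neural networks. \emph{ICLR}, 2018.
\bibitem{pisier} G. Pisier. Remarques sur un r\'esultat non publi\'e de B. Maurey. \emph{S\'eminaire d'Analyse Fonctionnelle}, 1981.
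\bibitem{sakai} M. Sakai, M. Imaizumi. Spectrum-adaptive generalization bounds for trained deep Transformers. arXiv:2605.07297, 2026.
\bibitem{schnoor} E. Schnoor, A. Behboodi, H. Rauhut. Generalization error bounds for iterative recovery algorithms unfolded as neural networks. arXiv:2112.04364, 2021.
\bibitem{seeger} M. Seeger. PAC-Bayesian generalisation error bounds for Gaussian process classification. \emph{JMLR}, 2002.
\bibitem{wei} C. Wei, T. Ma. Improved sample complexities for deep networks and robust classification via an all-layer margin. \emph{ICLR}, 2020.
\bibitem{wu} D. Wu, S.-T. Xia, Y. Wang. Adversarial weight perturbation helps robust generalization. \emph{NeurIPS}, 2020.
\bibitem{xiao23} J. Xiao, R. Sun, Z.-Q. Luo. PAC-Bayesian spectrally-normalized bounds for adversarially robust generalization. \emph{NeurIPS}, 2023.
\bibitem{xiao24} J. Xiao, R. Sun, Q. Long, W. Su. Bridging the gap: Rademacher complexity in robust and standard generalization. \emph{COLT}, 2024.
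\bibitem{yi} X. Yi, G. Jin, X. Huang, S. Jin. Towards a unified PAC-Bayesian framework for norm-based generalization bounds. arXiv:2601.08100, 2026.
\end{thebibliography}

\appendix
\section{Proof of Lem.~\ref{lem:pb}}\label{app:pb}
We use the PAC-Bayesian theorem in the following form \cite{seeger,mcallester}. Fix a $\{0,1\}$-valued loss and a prior $P$. With probability at least $1-\delta$, for every posterior $Q$, the $Q$-averaged true and empirical losses satisfy
\begin{equation}\label{eq:pb}
p_Q\le\hat p_Q+\sqrt{2\hat p_Qx}+2x,\qquad x=\frac{\KL(Q\|P)+\ln\frac{m+1}\delta}{m}.
\end{equation}

\paragraph{Prior for one layer.} Let the layer have size $p\times q$, and fix a scale $\theta>0$. Let $P_\theta$ be the law of $\U=\theta(\X\X^\top)^{-1/2}\Y$, where $\X\in\RR^{p\times49h}$ and $\Y\in\RR^{p\times q}$ have independent standard Gaussian entries. Given $\X$, the columns of $\U$ are Gaussian with covariance $\theta^2(\X\X^\top)^{-1}$. Integrating against the Wishart density of $\X\X^\top$ shows that $P_\theta$ has density proportional to $e^{-a\phi(\U)}$, where
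\[
\phi(\U)=\ln\det(\I+\U\U^\top/\theta^2),\qquad a=(49h+q)/2\le25h .
\]

For a standard Gaussian $i\times j$ matrix with $i\le j$, each of the events $s_{\max}\ge\sqrt j+\sqrt i+t$ and $s_{\min}\le\sqrt j-\sqrt i-t$ has probability at most $e^{-t^2/2}$ \cite[Thm.~II.13]{davidson}. Take $t=2\sqrt h$. With probability at least $1-2e^{-2}>1/2$, we get $\|\Y\|_2\le4\sqrt h\le s_{\min}(\X)$. So the symmetric event $\mathcal E=\{\|\U\|_2\le\theta\}$ has $P_\theta(\mathcal E)\ge1/2$.

\paragraph{Cost of a shift.} Draw $\U$ from $P_\theta$ conditioned on $\mathcal E$, and let $Q_\theta$ be the law of $\W_l+\U$. By the symmetry of $\U$ and the concavity of $\ln\det$,
\[
\E\phi(\U+\W_l)=\E\frac{\phi(\U+\W_l)+\phi(\U-\W_l)}2\le\E\ln\det\Big(\I+\frac{\U\U^\top+\W_l\W_l^\top}{\theta^2}\Big)\le\E\phi(\U)+\phi(\W_l).
\]
The last step uses $\det(\I+\M+\M')\le\det(\I+\M)\det(\I+\M')$ for positive semidefinite $\M,\M'$. Hence
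\begin{equation}\label{eq:kl}
\KL(Q_\theta\|P_\theta)=-\ln P_\theta(\mathcal E)+a\,\E\big[\phi(\U+\W_l)-\phi(\U)\big]\le\ln2+25h\,\phi(\W_l).
\end{equation}

\paragraph{All layers.} A hypothesis is a pair $(\V,\theta)$ of weights and scales $\theta_l=2^{j_l}$, $j_l\in\mathbb Z$. Its loss on $\s$ is $1$ if some $\V'$ with $\|\V'_l-\V_l\|_2\le\theta_l$ for all $l$ has attacked margin at most $0$ on $\s$. Otherwise its loss is $0$. Independently for each layer, the prior draws $j_l$ with probability proportional to $(2+|j_l|)^{-2}$ and then draws $\V_l\sim P_{\theta_l}$.

Given $\W$ and $A\ge1$, the posterior fixes the scales with $\|\W_l\|_2/(4A)<\theta_l\le\|\W_l\|_2/(2A)$ and draws $\V_l\sim Q_{\theta_l}$. Every draw is within $\theta_l$ of $\W_l$ in each layer, so $\Lc_{\D'}(f_\W)\le p_Q$. Every $\V'$ in the definition of the loss is within $2\theta_l\le\|\W_l\|_2/A$ of $\W_l$, so $\hat p_Q\le\hat p$.

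It remains to bound the divergence. Since $\ln(1+16x)\le16\ln(1+x)$ and $\mathcal C(\W,A)\ge n\ln(1+A^2)\ge n\ln 2$, the terms \eqref{eq:kl} sum to $\Oc(\mathcal C(\W,A))$. Fixing $j_l$ costs $\Oc\big(\ln(2+|\ln\|\W_l\|_2|)+\ln(1+A^2)\big)$. Thus $x=\Oc(\Gamma)$ in \eqref{eq:pb}. \qed

\section{Proof of Thm.~\ref{thm:width}}\label{app:width}
Put $\omega=1/(20K^5T\rho^T)$, $\zeta=\omega/(10n^2K^7)$ and $k=\lceil K/\zeta^2\rceil$. Call two maps \emph{$\omega$-close} if their values and their Jacobians differ by at most $\omega$ on $\Ball$.

\paragraph{Close maps are attacked alike.} Let $\s$ be regular for $\W\in\Wc_K$, and let $\tilde f$ be $\omega$-close to $f_\W(\s+\cdot)$. Their gradient fields differ by at most $(1+K)\omega$. By Lem.~\ref{lem:traj}, their logits after the attack differ by at most $13K^4T\rho^T\omega<\gamma/\sqrt2$. So $\tilde f$ has a positive attacked margin.

\paragraph{Truncation.} Delete the singular values of $\W_l$ that are at most $\zeta\|\W_l\|_2$. At most $k$ remain. By Lem.~\ref{lem:pert}, values and Jacobians change by at most $4n^2K^3\zeta$. Write the truncated matrix as $\M_l\Q_l^\top$, where $\Q_l$ has $k_l\le k$ orthonormal columns. The truncated network is $\psi(\Q_1^\top\x)$, where
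\[
\psi=\psi_n\circ\dots\circ\psi_1,\qquad\psi_l(\vv)=\Q_{l+1}^\top\sigma(\M_l\vv)\quad(l<n),\qquad\psi_n(\vv)=\M_n\vv .
\]
Each $\psi_l$ fixes $0$, is $\|\W_l\|_2$-Lipschitz, and has a $K^2$-Lipschitz Jacobian. It is evaluated only at points with $\|\vv\|\le K^2$.

\paragraph{Finitely many cells.} For $l<n$, each entry of the Jacobian of $\psi_l$ has the form $\sum_jc_j\sigma'(\pp_j^\top\vv)$. Here $\|\pp_j\|\le K$, and $\sum_j|c_j|\le K$ by Cauchy--Schwarz. The entry is thus the mean of a random function $K\chi\,\sigma'(\pp^\top\vv)$ with $\chi\in\{0,\pm1\}$.

Average $r$ independent copies of this function. By symmetrization and the contraction principle \cite[Thm.~4.12]{ledoux}, applied to $\sigma'-\sigma'(0)$, the expected uniform error on $\|\vv\|\le K^2$ is at most $2K(1+2K^3)/\sqrt r\le6K^4/\sqrt r$. Let $\zeta'=\zeta/(4k)$ and $r=\lceil(6K^4/\zeta')^2\rceil$, and round each $\pp$ to a $(\zeta'/K^3)$-net of the ball of radius $K$. Every entry is then uniformly within $2\zeta'$ of a member of a fixed list of at most $\big(3(3K^4/\zeta')^k\big)^r$ functions. The entries of $\M_n$ lie in $[-K,K]$, and we round them to the same accuracy.

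Put two networks in the same \emph{cell} if they have the same ranks $k_l$ and the same approximants. The logarithm of the number of cells is at most $(nK/\zeta)^C$. Within a cell, the Jacobians of the $l$-th blocks differ by at most $\zeta$, so the blocks differ by at most $K^2\zeta$.

Feed the maps $\psi,\tilde\psi$ of two networks in one cell with inputs of norm at most $K$ and distance at most $\zeta$. After $l$ blocks, their values differ by at most $(l+1)K^3\zeta$. Corresponding factors in the chain rule differ by at most $2nK^5\zeta$. So the Jacobians of $\psi$ and $\tilde\psi$ differ by at most $2n^2K^7\zeta$.

\paragraph{Separation.} Let $\W$ and $\tilde\W$ share a cell. Let $\s$ and $\tilde\s$ share a label, with $\|\Q_1^\top\s-\tilde\Q_1^\top\tilde\s\|\le\zeta$. Choose an orthogonal matrix $\mathbf O$ with $\tilde\Q_1=\mathbf O\Q_1$. Then $\tilde\Q_1^\top(\tilde\s+\mathbf O\dd)=\tilde\Q_1^\top\tilde\s+\Q_1^\top\dd$. By the preceding estimates, the maps $\dd\mapsto f_{\tilde\W}(\tilde\s+\mathbf O\dd)$ and $\dd\mapsto f_\W(\s+\dd)$ are $\omega$-close. PGM commutes with orthogonal maps. Hence, if $\s$ is regular for $\W$, then $\tilde\s$ has a positive attacked margin for $\tilde\W$.

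\paragraph{Uniform convergence.} Fix a cell. Let $\mathcal E_y$ be the set of all points $\tilde\Q_1^\top\tilde\s$ such that $\tilde\W$ is in the cell, $\|\tilde\s\|\le B$, and $(\tilde\s,y)$ has attacked margin at most $0$ for $\tilde\W$. Define the $(1/\zeta)$-Lipschitz function $\chi_y(\vv)=\max\{0,1-\mathrm{dist}(\vv,\mathcal E_y)/\zeta\}$. It does not depend on $\St$. For every $\W$ in the cell,
\[
\mathbf 1[\text{the attacked margin of }\s\text{ is at most }0]\le\chi_y(\Q_1^\top\s)\le\mathbf 1[\s\text{ is not regular}].
\]
For independent random signs $\varepsilon_i,\varepsilon_{ij}$, the vector contraction inequality \cite{maurer} gives
\[
\E\sup_{\Q}\sum_i\varepsilon_i\chi_{y_i}(\Q^\top\s_i)\le\frac{\sqrt2}\zeta\,\E\sup_\Q\sum_{i,j}\varepsilon_{ij}(\Q^\top\s_i)_j\le\frac{\sqrt2\,kB\sqrt m}\zeta,
\]
where $\Q$ ranges over matrices with $k_1$ orthonormal columns. By symmetrization and McDiarmid's inequality, with probability $1-\delta'$ the gap on this cell is at most $2\sqrt2kB/(\zeta\sqrt m)+\sqrt{\ln(1/\delta')/(2m)}$. A union bound over the cells completes the proof. \qed

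\section{Proof of Lem.~\ref{lem:store}}\label{app:store}
\paragraph{A bump and a gate.} Define
\[
\beta(x)=\sum_{r=0}^3\beta_r\sigma(x+r\eta),\qquad(\beta_0,\beta_1,\beta_2,\beta_3)=(e^\eta,\,-1-2e^\eta,\,2+e^\eta,\,-1).
\]
This combination of shifts annihilates $1$, $x$ and $e^x$. So $\beta$ vanishes outside $(-3\eta,0)$. On $[-\eta,0]$ it equals $e^\eta(e^x-1-x)$. In particular, $\beta(-\eta)=\int_0^\eta te^t\,dt\ge\eta^2/2$.

Next let $P(X,Y)=\sigma(-X-Y)-\sigma(-X)-\sigma(-Y)$. It vanishes when $XY=0$, and it equals $(1-e^{-X})(1-e^{-Y})$ when $X,Y\ge0$. Since $\sigma'$ is $1$-Lipschitz, we have $|\partial_XP|\le|Y|$, $|\partial_YP|\le|X|$ and $|P|\le|XY|$.

\paragraph{The table.} Let $\mathcal I$ be the set of pairs $(p,j)$ with $1\le p\le(n-4)k$ and $1\le j\le k$. Put $R=4nk$. For $\alpha=(\alpha_0,\alpha_1,\alpha_2)$ and $i\in\{1,2\}$, let
\[
B^i_p(\alpha)=\sum_{r=0}^3\beta_r\,\sigma\Big(\eta\big[R(\alpha_i-\alpha_0)+(r-4p)\alpha_0/2\big]\Big).
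\]
No biases are used. For weights $\Delta_{pj}\in[0,\nu]$, define
\[
u=\eta\sum_{l=1}^{n-4}\sum_{j=1}^kP(X_j,Y_{lj}),\qquad X_j=\eta B_j^2,\qquad Y_{lj}=\sum_{p=(l-1)k+1}^{lk}\Delta_{pj}B^1_p .
\]

Take $t\in[0,1]$ and the address $\big(2,\ 2+(4p-1)/R,\ 2+(4j-t)/R\big)$. There $B^1_p=\beta(-\eta)$ and $B^2_j=\beta(-t\eta)$, and all other bumps vanish. Hence
\[
u=\chi(t)\big(1-e^{-\Delta_{pj}\beta(-\eta)}\big),\qquad\chi(t)=\eta\big(1-e^{-\eta\beta(-t\eta)}\big).
\]
The function $\chi$ is continuous, with $\chi(0)=0$ and $\chi(1)\ge\eta^4/4$. We define $\alpha_{pj}(\xi)$ by choosing $t$ with $\chi(t)=\xi\chi(1)$. We then set
\[
\Delta_{pj}=-\frac{\ln(1-w_{pj}/\chi(1))}{\beta(-\eta)}\le16\eta^{-6}w_{pj}\le\nu\le\eta .
\]
This gives $u(\alpha_{pj}(\xi))=\xi w_{pj}$.

\paragraph{Derivatives.} On $[1,4]^3$, each pre-activation in $B^i_p$ has absolute value at most $5\eta R$ and gradient of norm at most $2\eta R$. Also $\sum_r|\beta_r|\le9$, $R\le nh$ and $nh\ge90$. So $|B^i_p|$, $\|\nabla B^i_p\|$ and the Lipschitz constant of $\nabla B^i_p$ are at most $1$. The same three quantities are at most $\eta$ for $X_j$, and at most $k\nu\le1$ for $Y_{lj}$. Therefore $|u|$ and $\|\nabla u\|$ are at most $2\eta^2nk^2\nu\le\nu$. This also holds for every partial sum of $u$. The gradient of each gate is $18$-Lipschitz, so $\nabla u$ has Lipschitz constant at most $18\eta nk\le1$.

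\paragraph{The network.} Each of the layers $1,\dots,n-2$ has seven copy units, which pass on the input through identity weights. For each $l\le n-4$ we add the following.
\begin{itemize}
\item Layer $l$ has $8k$ units for the bumps that occur in $X_j$ and $Y_{lj}$, $j\le k$.
\item Layer $l+1$ has $3k$ units for the gates $P(X_j,Y_{lj})$.
\item In layer $l+2$, the sum $\sqrt2\eta\sum_jP(X_j,Y_{lj})$ is added to the pre-activation of the third copy unit.
\end{itemize}
The copy units stay positive on the box, so ELU acts on them as the identity. After layer $n-2$, the third copy unit minus the fourth equals $\sqrt2y$, where $y=z+u(\alpha)$. Layer $n-1$ computes $x_1$, $x_2$, $\sigma(\pm\lambda y)$ and $\sigma(\pm2\lambda y)$. Layer $n$ outputs $(0,F)$. The width is at most $7+11k\le h$.

For $l\le n-2$, every entry of $\W_l$ outside the $7\times7$ identity block has absolute value at most $2\eta nh$. These entries have total Frobenius norm at most $1/n$. Hence $1\le\|\W_l\|_2\le1+1/n$ and $\|\W_l\|_F\le3$. The last two matrices are fixed, apart from padding by zeros. So the network lies in $\Wc_K$ with $K=K(\lambda)$. \qed

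\section{Proof of Lem.~\ref{lem:read}}\label{app:read}
In this proof, implied constants depend only on $Z$ and $\lambda$. Let $\Lambda=1+Za$. Since $\vv$ is $a$-Lipschitz, $\Psi_u$ is $\Lambda$-Lipschitz both in its argument and in $u$. Since $a\ge2^{11}$ and $Z\le1$, convexity gives $\Lambda\ge(1+Z)^{11}$. Hence
\[
\Lambda\le\mu^{1.1}.
\]
We also use the following estimate for a vector split into two blocks:
\begin{equation}\label{eq:proj}
\Big\|\Proj(\x,\x')-\frac{(\x,\x')}{\max\{1,\|\x\|\}}\Big\|\le\frac{\|\x'\|^2}2 .
\end{equation}
It holds because the two normalizing factors are at least $1$ and differ by at most $\|\x'\|^2/2$.

\paragraph{Step 1: the address hardly moves.} Start PGM at $\s(\alpha)$, and put $\bar u=u(\alpha)$. In the orthonormal coordinates $(\tau,z,\alpha)$, the gradient of $F$ is $(1,G'(y),G'(y)\nabla u)$ with $y=z+u$. It is zero in the two remaining directions. After normalization, its address part has norm at most $\nu$, and its planar part is within $\nu^2$ of $\vv(y)$.

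Projection only shrinks a perturbation. So the address moves by at most $T\nu$, and $u$ stays within $T\nu^2$ of $\bar u$. By \eqref{eq:proj}, the planar part of each step differs from $\Psi_{\bar u}$ by at most $\nu^2+\Lambda T\nu^2+T^2\nu^2/2\le3\Lambda T^2\nu^2$. Therefore
\begin{equation}\label{eq:step1}
\big\|(\text{planar part of }\dd_T)-\Psi_{\bar u}^T(0)\big\|\le3T^3\Lambda^T\nu^2 .
\end{equation}

\paragraph{Step 2: linear amplification.} Let $\tau_t=\min\{tZ,1\}$, and define
\[
c_0=0,\qquad c_{t+1}=\frac{c_t+Za(c_t+1)}{\max\{1,\tau_t+Z\}} .
\]
For $t\ge1/Z$ this reads $c_{t+1}=\mu c_t+Za/(1+Z)$. So $c_t$ increases from then on, and $c_t=\Theta(\mu^t)$ for $t\ge1$.

We have $\vv(y)=(1,ay)+\Oc(y^2)$ for all real $y$. With \eqref{eq:proj}, this gives
$\Psi_{\bar u}(\tau_t,c_t\bar u)=(\tau_{t+1},c_{t+1}\bar u)+\Oc(\mu^{2t}\bar u^2)$.
Since $\Lambda<\mu^2$, we have $\sum_{j<t}\Lambda^{t-1-j}\mu^{2j}=\Oc(\mu^{2t})$. Hence
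\begin{equation}\label{eq:step2}
\Psi_{\bar u}^t(0)=(\tau_t,c_t\bar u)+\Oc(\mu^{2t}\bar u^2).
\end{equation}

\paragraph{Step 3: samples and weights.} Let $r=\lfloor T/4\rfloor$ and $I=\lfloor T/10\rfloor$. For $0\le i\le I$, put $t_i=T-r-i\ge0.65T$. We may assume that $0.65T\ge1/Z$. Define
\[
\s_{\iota,i}=\s\big(\alpha_\iota(c_{t_I}/c_{t_i})\big).
\]
The ratios lie in $(0,1]$, and these samples do not depend on the targets.

By the hypothesis and the intermediate value theorem, $\varphi([0,\mu^{-0.9}x])\supseteq[0,x]$ for $0\le x\le z_1$. So each target can be written as $z_\iota=\varphi^r(z_\iota^*)$, with $0\le z_\iota^*\le\mu^{-0.9r}=\Oc(\mu^{-0.225T})$. We store
\[
w_\iota=z_\iota^*/c_{t_I}=\Oc(\mu^{-0.875T}).
\]
If $T\ge C\ln(nh)$ with $C$ large, then $\nu\le\mu^{-0.8T}\le\eta$. So Lem.~\ref{lem:store} applies.

\paragraph{Step 4: the trajectory.} At $\s_{\iota,i}$ we have $\bar u=z_\iota^*/c_{t_i}=\Oc(\mu^{-0.875T})$. By \eqref{eq:step2},
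\[
\Psi_{\bar u}^{t_i}(0)=\ee(z_\iota^*)+\Oc\big((z_\iota^*)^2\big)=\ee(z_\iota^*)+\Oc(\mu^{-0.45T}).
\]
There remain $r+i\le0.35T$ steps. We compare them with the orbit of $\ee(z^*_\iota)$ under $\Psi_0$, which ends at $\ee(\varphi^i(z_\iota))$. Each step multiplies the error by at most $\Lambda$ and adds at most $\Lambda\bar u$. Thus
\[
\big\|\Psi_{\bar u}^T(0)-\ee(\varphi^i(z_\iota))\big\|=\Oc\big(\mu^{0.385T}(\mu^{-0.45T}+T\mu^{-0.875T})\big)=\Oc(\mu^{-0.065T}).
\]
The error in \eqref{eq:step1} is at most $3T^3\mu^{-0.5T}$. Finally, $|G'|\le1$ and $|u|\le\nu$, so
\[
F(\s'_{\iota,i})=H(\varphi^i(z_\iota))+\Oc(\mu^{-0.065T}).
\]
The last term is smaller than $\gamma$ when $C$ is large. \qed

\end{document}
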